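# Learning Individual Elasticities and Endowments using Local Aggregate Demand Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what a seller can learn about individual buyers without knowing how readily they substitute one good for another. The seller posts prices for $m$ divisible goods and sees only the total demand of $n$ agents. Bei et al. (2016) learn Fisher markets in which all buyers have CES utilities with one common, known elasticity. We give every agent her own unknown elasticity, and we only let the seller perturb the current prices.

Our main result is a deterministic algorithm that recovers preferences, elasticities, and budgets or endowments exactly, up to a few explicit and unavoidable ambiguities. It uses one batch of finite-precision queries in an arbitrarily small neighborhood of any price vector. Its running time is polynomial in the input size and in a bound on the demand exponents and their reciprocals. It needs no genericity assumption and covers Arrow-Debreu exchange markets, which were left open even for a common elasticity. With unrestricted prices, it extends to arbitrary mixtures of linear, CES, Cobb-Douglas, and Leontief agents.

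## 1 Introduction

Consider a seller who faces a crowd of customers. Some treat the goods as close substitutes, others want them in fixed proportions, and most lie in between. The seller can change prices and record total sales. Can it find out which kinds of customers are present, what each kind wants, and what each kind owns?

Bei, Chen, Garg, Hoefer, and Sun (2016) introduced the problem of learning a market from aggregate demand. For utilities with constant elasticity of substitution (CES), they assume that all buyers share one parameter $\rho$ and that the seller knows it. A change of variables then makes demand a rational function, and factoring its denominator separates the buyers. With individual parameters $\rho_i$, no single change of variables linearizes all denominators. Clearing the fractional exponents can produce polynomials of exponential degree, even if the $\rho_i$ are known.

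We show that the assumption can be dropped, and that the seller hardly needs to move its prices. An agent's spending on a good extends to complex values of the logarithm of its price, and this extension has poles. Near such a pole, one agent dominates the whole market. We locate the poles from real queries. The way a pole moves with the other prices reveals the agent's utility, and the way its residue moves reveals her endowment.

### 1.1 Preliminaries

There are $n$ agents and $m\ge2$ goods. At prices $\mathbf p>0$, agent $i$ has *income* $I_i(\mathbf p)=b_i+\mathbf e_i\cdot\mathbf p$, where $b_i\ge0$ and $\mathbf e_i\ge\mathbf 0$. In a *Fisher market*, all endowments $\mathbf e_i$ are zero. In an *exchange market*, all budgets $b_i$ are zero and $\sum_i\mathbf e_i=\mathbf 1$.

Agent $i$ has a nonzero *preference vector* $\mathbf a_i\ge\mathbf 0$ and *wants* the goods in its support $S_i$. She spends her income to maximize
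$$u_i(\mathbf x)=\Big(\sum_{j\in S_i}(a_{ij}x_j)^{\rho_i}\Big)^{1/\rho_i},\qquad -\infty\le\rho_i\le1 .$$
We call $r_i=\rho_i/(1-\rho_i)$ her *exponent*. Her elasticity of substitution is $1+r_i$. Leontief utilities have $r_i=-1$, and linear utilities have $r_i=\infty$. We also allow Cobb-Douglas agents, who split their income in the fixed proportions $\mathbf a_i$.

A *fixed-share agent* is one who is Cobb-Douglas or wants a single good. The terms *linear agent* and *CES agent* refer to the remaining agents, and CES includes Leontief.

All $a_{ij}$ and $b_i$ are $L$-bit integers. All $e_{ij}$ and all finite $r_i$ are ratios of $L$-bit integers. Every CES agent satisfies
$$1/K\le |r_i|\le K$$
for an integer $K$. This bound restricts only magnitudes, so two exponents may still be exponentially close. The seller knows $n,m,L,K$ and nothing else.

Let $Q_j(\mathbf p)$ be the total money spent on good $j$, with ties broken arbitrarily. Since this number is usually irrational, a *query* consists of a rational $\mathbf p$ and a precision $\beta$. It returns $Q(\mathbf p)$ with error at most $2^{-\beta}$ in each coordinate and takes time at least $\beta$.

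Given rational current prices $\mathbf p^\circ$ and a rational $\delta\in(0,1]$, a query is *local* if it lies in the box $\mathcal B=\prod_j[p_j^\circ,(1+\delta)p^\circ_j]$. Throughout, "poly" denotes a polynomial in $n,m,L,K$ and the bit lengths of $\mathbf p^\circ$ and $\delta$. Distances between price vectors are in the maximum norm. To *round* is to recover a rational with denominator $2^{\rm poly}$ from a $2^{-\rm poly}$-approximation by continued fractions.

### 1.2 Our Contribution

Theorem 1 learns the CES agents of any Fisher or exchange market in polynomial time from nonadaptive local queries. Agents with identical preferences act as one agent and are merged. The guarantee is then as follows.

- For a non-Leontief CES agent with nonzero income who wants at least three goods, we obtain her preference vector, her exponent, and her budget or entire endowment. This holds whoever else is in the market.
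- For a Leontief agent who wants at least three goods, we obtain the same, except that her endowment is determined only modulo the bundle she consumes. This determines her net trade at all prices. If she never trades, she is not detected.
- For agents who want two goods, exponents $r$ and $-r$ cancel against each other. If $1/r$ is an integer, one direction of the endowment is also hidden. We learn what remains after these two reductions.

Theorem 2 uses unrestricted queries to learn the linear agents as well, and with them the whole demand function. Its special case of a common exponent answers the open problem of Bei et al. (2016) on Leontief and CES exchange markets.

Section 4 shows that the ambiguities above really occur. It also shows that local algorithms need $\Omega(K)$ bits of precision, and that all algorithms need $\Omega(nL)$ bits when $n\le L$. We have not optimized our polynomials. We do not know whether the lower bound on $|r_i|$ is needed, or whether adaptive nonlocal queries can remove $K$ altogether.

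### 1.3 Related Work

The closest work is Bei et al. (2016), who treat linear Fisher and exchange markets, and CES Fisher markets with a common known exponent. Their oracle is exact and their prices are unrestricted. We use their linear algorithms in Section 3. Balcan et al. (2014) and Zhang and Conitzer (2020) learn a single agent from demand queries. Goldberg, Lock, and Marmolejo-Cossío (2020) learn strong substitutes demand, including the aggregate demand of quasilinear unit-demand buyers.

In economics, identification from aggregates has been studied without running-time guarantees. For general preferences, aggregate excess demand has almost no structure (Debreu 1974). Chiappori et al. (2004) identify preferences by varying individual endowments, which our seller cannot do. Sandomirskiy and Ushchev (2024) study identification for homothetic consumers with fixed incomes, with positive results for linear and Leontief preferences over two goods. Fox et al. (2012) prove identification for the related random-coefficients logit model.

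Our tools have classical sources. Fefferman (1994) identifies neural networks from the complex singularities of their output, and Grohs and Trödler (2026) use poles belonging to a single neuron to study stable sampling of tanh networks. Kim and Kim (2026) separate attention heads through the poles and residues of a rational interpolant, in exact arithmetic. Finding poles from Taylor coefficients goes back to Hadamard (1892). Lemma 1 is a variant of the method of Prony (1795); see Moitra (2015) for another noise-tolerant analysis.

Two features of markets need further work. The poles depend nonlinearly on the other prices, and price-dependent incomes can cancel them.

## 2 CES Utilities

In this section we learn the CES agents. Linear and fixed-share agents may also be present. We start from the standard demand formula.

**Fact 1.** *A CES agent with preference vector $\mathbf a$, support $S$, and exponent $r$ spends on good $j\in S$ the fraction*
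$$s_j(\mathbf p)=\frac{(a_j/p_j)^r}{\sum_{k\in S}(a_k/p_k)^r}\tag{1}$$
*of her income, and nothing on other goods.*

### 2.1 Types and Poles

A *type* is a pair $\tau=(\mathbf a,r)$, scaled so that the first nonzero entry of $\mathbf a$ is 1. We write $s^\tau$ for its share vector.

If $|S|=2$, then $s_j^{(\mathbf a,-r)}=1-s_j^{(\mathbf a,r)}$ for $j\in S$. Hence a two-good agent with exponent $-r<0$ and income $I$ can be replaced by one with exponent $r$ and income $-I$, plus spending $I$ on each of the two goods. We make this replacement and add up the incomes within each type. This gives a set $\mathcal T$ of at most $n$ types with incomes $I_\tau$, such that
$$Q(\mathbf p)=\sum_{\tau\in\mathcal T}I_\tau(\mathbf p)\,s^\tau(\mathbf p)+Q^{\rm lin}(\mathbf p)+Q^{\rm aff}(\mathbf p).\tag{2}$$
Here $Q^{\rm lin}$ is the spending of the linear agents, $Q^{\rm aff}$ is affine, and every two-good type has $r>0$.

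A type is *flat* in the following two cases. In each we define a vector $\mathbf v$ supported on $S$.

1. $r=-1$. We set $v_k=1/a_k$ for $k\in S$.
2. $S=\{j,k\}$ with $j<k$, and $\kappa=1/r$ is an integer. We set $v_j=1/a_j$ and $v_k=-(-1)^\kappa/a_k$.

The *reduced income* of a flat type is $\bar I_\tau=I_\tau-\lambda_\tau\,\mathbf v\cdot\mathbf p$, where $\lambda_\tau$ makes the coefficient of $p_{\min S}$ zero. For other types, $\bar I_\tau=I_\tau$. In Fisher markets, $\bar I_\tau=I_\tau$ always. A type is *visible* if $\bar I_\tau$ is not the zero function. Our goal is to learn the visible types and their reduced incomes.

**Poles.** Fix a good $j$. For a type $\tau$ that wants $j$, let
$$\varphi_\tau(\mathbf p)=a_j\Big(\sum_{k\in S\setminus\{j\}}(a_k/p_k)^r\Big)^{-1/r}.$$
Then $s^\tau_j=1/(1+(p_j/\varphi_\tau)^r)$, so $\varphi_\tau$ is the price at which the type spends half its income on $j$.

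Write $I_\tau=b+\mathbf e\cdot\mathbf p$ and replace $p_j$ by $p_j\exp(z)$. The spending of $\tau$ on $j$ becomes
$$\frac{b+\sum_{k\ne j}e_kp_k+e_jp_j\exp(z)}{1+\exp\big(r(z-\ln(\varphi_\tau/p_j))\big)}.\tag{3}$$
The denominator has simple zeros at $\zeta=\ln(\varphi_\tau/p_j)+\mathrm i\pi y$, where the *height* $y$ is an odd multiple of $1/|r|$. We call these points the *poles* of $\tau$, even if the numerator vanishes there. The residue of (3) at height $y$ is $-B_{\tau,y}/r$, where
$$B_{\tau,y}(\mathbf p)=b+\sum_{k\ne j}e_kp_k+e_j\exp(\mathrm i\pi y)\,\varphi_\tau(\mathbf p).\tag{4}$$
The *first pole* has height $1/|r|$, and we write $B_\tau=B_{\tau,1/|r|}$. We let $R_\zeta$ be the sum of the residues of all types at $\zeta$.

For a flat type, $\mathbf v\cdot\mathbf p$ vanishes at every pole. Indeed, in case 1 the price of $j$ at a pole is $-a_j\sum_{k\in S\setminus\{j\}}p_k/a_k$, and in case 2 it is $(-1)^\kappa a_jp_k/a_k$. So residues depend only on reduced incomes, and invisible types have zero residues.

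Since $|1/r|\le K$, we have $2^{-\rm poly}\le\varphi_\tau\le2^{\rm poly}$ on $\mathcal B$. We can therefore fix an integer $W={\rm poly}$ that bounds the modulus of every first pole on $\mathcal B$. Moreover, all partial derivatives of $\varphi_\tau$ and $B_\tau$ of order at most three are bounded by $2^{\rm poly}$ on $\mathcal B$.

For $0<\eta\le1$, a point $\mathbf p\in\mathcal B$ is *$\eta$-regular* if the following hold.

- (R1) Every linear agent has a unique best good at all prices within distance $\eta$ of $\mathbf p$.
- (R2) For each good $j$, any two poles coincide or are at least $\eta$ apart, and different types have different first poles.
- (R3) For each visible type $\tau$ and $j=\min S$, we have $|B_\tau(\mathbf p)/r|\ge\eta$.

### 2.2 Fisher and Exchange Markets

**Learning poles.** We use the following form of Prony's method, which is proved in Appendix A. It needs no lower bound on the weights and returns no spurious points.

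**Lemma 1.** *Let $X\subset\mathbb C$ be closed under conjugation and consist of at most $N$ points, of modulus at most $Y$ and pairwise distance at least $\eta$, where $\eta\le1\le Y$. Suppose we are given $N,Y,\eta,\nu$ and rationals $\mu_0,\dots,\mu_{2N-1}$ with*
$$\Big|\mu_l-\sum_{x\in X}A_xx^l\Big|\le\nu$$
*for some complex weights $A_x$. In polynomial time we can compute one pair $(\hat x,\hat A_x)$ for each $x$ in some subset $X'\subseteq X$, such that*

- *$|\hat A_x-A_x|\le C\nu$ and $|A_x|\,|\hat x-x|\le C\nu$ for $x\in X'$;*
- *$|A_x|\le C\nu$ for $x\in X\setminus X'$.*

*Here $C=(2Y/\eta)^{O(N^2)}$.*

**Lemma 2.** *There is a procedure* FIND-POLES$(j,\mathbf p,\eta,\epsilon)$ *that, for $\eta$-regular $\mathbf p$, returns a list of pairs such that*

*(a) every pair is within $\epsilon$ of $(\zeta,R_\zeta)$ for a pole $\zeta$ with $R_\zeta\neq0$;*

*(b) every pole with $|\zeta|\le W$ and $|R_\zeta|\ge\eta$ is listed in this way.*

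*For $\eta,\epsilon\ge2^{-\rm poly}$, it takes polynomial time. Its queries are nonadaptive and only raise $p_j$, by at most $\eta$.*

*Proof.* For small real $z$, let $f(z)$ be the spending on $j$ when $p_j$ is replaced by $p_j\exp(z)$. By (R1), $f$ is the sum of the terms (3) and a function $c+c'\exp(z)$. So it extends meromorphically to $\mathbb C$.

Let $P$ be the set of poles of modulus at most $6W$. The poles of one type lie on a vertical line with spacing at least $2\pi/K$, so $|P|\le N:=3nWK$. The function
$$H(z)=f(z)-\sum_{\zeta\in P}\frac{R_\zeta}{z-\zeta}$$
is holomorphic for $|z|\le6W$.

Some circle centered at 0, with radius in $[4W,6W]$, stays at distance at least $W/(N+1)$ from all poles. We have $|1+\exp(w)|=\Omega(\min\{1,D\})$, where $D$ is the distance from $w$ to the odd multiples of $\mathrm i\pi$. Hence the denominators in (3) have modulus at least $1/{\rm poly}$ on this circle. The numerators and residues are at most $2^{\rm poly}$. By the maximum principle, $|H|\le M$ for $|z|\le4W$, with a known $M=2^{\rm poly}$.

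Let $c_k$ be the Taylor coefficients of $f$ at 0. Cauchy's estimate gives
$$\Big|c_k+\sum_{\zeta\in P}R_\zeta\zeta^{-k-1}\Big|\le M(4W)^{-k}.$$
For an integer $d$ chosen below, put $x=2W/\zeta$ and $A_x=R_\zeta x^d$. Then for all $l\ge0$,
$$\Big|-(2W)^{d+l}c_{d+l-1}-\sum_xA_xx^l\Big|\le4WM2^{-d}.$$
The points $x$ are closed under conjugation, have modulus between $1/3$ and $WK$, and are at least $\eta/(18W)$ apart.

We compute the $c_k$ from queries. For $|z|\le1/K$, the denominators in (3) have real part at least 1, so $|f|\le2^{\rm poly}$ there. For polynomial $d$, Cauchy's estimate then bounds the first $d+2N$ derivatives of $f$ near 0 by $2^{\rm poly}$. Thus the $k$-th forward difference quotient with step $h$ approximates $f^{(k)}(0)$ within $2^{\rm poly}h+(2/h)^k2^{-\beta}$. Choosing first $h$ and then $\beta$ gives any polynomial number of correct bits. The query prices may be replaced by nearby rationals, because $f$ is $2^{\rm poly}$-Lipschitz near 0.

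Now apply Lemma 1 with $\nu=5WM2^{-d}$. Its error $\xi=C\nu$ equals $2^{{\rm poly}-d}$, where the polynomial does not depend on $d$. We output $(2W/\hat x,\ \hat A_x/\hat x^d)$ whenever $|\hat x|\ge1$ and $|\hat A_x/\hat x^d|\ge\eta/2$.

Let $d$ be large. If $|A_x|\ge\eta/4$, then $x\in X'$ and $|\hat x-x|\le4\xi/\eta$. If also $|\hat x|\ge1$, then
$$\hat A_x/\hat x^d=R_\zeta(x/\hat x)^d+O(\xi)=R_\zeta+O(2^{\rm poly}d\,\xi).$$
Both conditions hold for every output pair, since such a pair has $|\hat A_x|\ge\eta/2$. They also hold for every pole in (b), since there $|x|\ge2$ and $|A_x|\ge\eta$. A sufficiently large polynomial $d$ therefore gives (a) and (b). □

**Learning a type from its first pole.** The *jet* of a function $g$ at $\mathbf p$ consists of the values of $g$, $\partial_kg$, and $\partial_k^2g$ at $\mathbf p$, for all $k\ne j$.

**Lemma 3.** *There is an $\epsilon_0=2^{-\rm poly}$ such that the following computations take polynomial time, for every rational $\mathbf p\in\mathcal B$ and every type $\tau=(\mathbf a,r)$ that wants $j$.*

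*(a) From an $\epsilon_0$-approximation of the jet of $\varphi_\tau$, compute $\mathbf a$, and also $r$ if $|S|\ge3$.*

*(b) If $j=\min S$, compute $\bar I_\tau$ from $\tau$ and an $\epsilon_0$-approximation of the jet of $B_\tau$.*

*Proof.* For $k\in S\setminus\{j\}$, let $t_k=(a_k/p_k)^r/\sum_{l\in S\setminus\{j\}}(a_l/p_l)^r$. Direct calculation gives
$$p_k\,\partial_k\varphi_\tau=t_k\varphi_\tau,\qquad p_k^2\,\partial_k^2\varphi_\tau=-(1+r)\,t_k(1-t_k)\,\varphi_\tau,\qquad \frac{a_k}{a_j}=\frac{t_k^{1/r}p_k}{\varphi_\tau}.\tag{5}$$
Since $|r|\le K$, we have $t_k\ge2^{-\rm poly}$. If $|S|\ge3$, then also $1-t_k\ge2^{-\rm poly}$.

(a) For $k\notin S$ we have $\partial_k\varphi_\tau=0$. So the first identity determines $S$ and approximates each $t_k$. If $|S|\ge3$, the second identity gives $r$ after rounding. If $|S|=2$, then $t_k=1$. In both cases, the third identity gives $\mathbf a$ after rounding.

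(b) Write $\bar I_\tau=b+\mathbf e\cdot\mathbf p$. Formula (4) holds with these coefficients. We first find $e_j$.

- If $\tau$ is flat, then $e_j=0$ by definition.
- If $\tau$ is not flat and $|S|\ge3$, take $k\in S\setminus\{j\}$. Then $\partial_k^2B_\tau=e_j\exp(\mathrm i\pi/|r|)\,\partial_k^2\varphi_\tau$. Since $|1+r|\ge2^{-L}$, (5) gives $|\partial_k^2\varphi_\tau|\ge2^{-\rm poly}$.
- If $\tau$ is not flat and $|S|=2$, then $\operatorname{Im}B_\tau=e_j\varphi_\tau\sin(\pi/r)$. Since $1/r$ is not an integer, $|\sin(\pi/r)|\ge2^{-L}$.

In the last two cases we divide and round. Subtracting the last term of (4) leaves the affine function $b+\sum_{k\ne j}e_kp_k$, whose coefficients we read from its jet and round. Every step amplifies errors by a factor of at most $2^{\rm poly}$. □

**Finding regular prices.** The current prices need not be regular. However, Lemma 3 shows that different types have noticeably different jets, and this lets us find regular prices nearby. Like Bei et al. (2016), we use a monomial curve.

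**Lemma 4.** *Without queries, we can compute $\eta=2^{-\rm poly}$ and polynomially many rational base points whose $2\eta$-neighborhoods lie in $\mathcal B$. For more than half of them, every point within distance $\eta$ is $\eta$-regular.*

*Proof.* Let $\mathcal G$ consist of the following functions:

- $\varphi_\tau-\varphi_{\tau'}$, for each good and each pair of types that want it, unless this difference is identically zero;
- $B_\tau$, for each visible $\tau$, with $j=\min S$;
- $a_{ik}p_l-a_{il}p_k$, for each linear agent $i$ and distinct $k,l\in S_i$.

Then $|\mathcal G|\le3n^2m^2$. We claim that each $g\in\mathcal G$ has a partial derivative of order 0, 1, or 2 with modulus at least $\epsilon_0$ at $\mathbf p^\circ$.

If this failed for $\varphi_\tau-\varphi_{\tau'}$, one input to Lemma 3(a) would be valid for both types. They would have the same $\mathbf a$, and the same $r$ if $|S|\ge3$. Since $\varphi_\tau$ does not depend on $r$ when $|S|=2$, the difference would be identically zero. If the claim failed for $B_\tau$, the zero jet would be a valid input to Lemma 3(b), both for $\bar I_\tau$ and for the zero income. So $\tau$ would be invisible. For the last kind of function, the claim is immediate.

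Put $\gamma_k=k+(2m+1)k^2$ for $0\le k\le m$. The sum $\gamma_k+\gamma_l$ determines $k+l$ and $k^2+l^2$, and hence $\{k,l\}$. Let $\Delta=2\gamma_m$, and define the base points by
$$p^\theta_k=p^\circ_k+h\,\theta^{\gamma_k},\qquad\theta=1,\dots,6n^2m^2\Delta+1 .$$

Evaluate the second-order Taylor polynomial of $g$ at $\mathbf p^\circ$ along this curve. The result is a polynomial $T(\theta)$ of degree at most $\Delta$, in which different monomials contribute to different powers of $\theta$. So $T$ has a coefficient of modulus at least $\epsilon_0h^2/2$. Also $|g(\mathbf p^\theta)-T(\theta)|\le2^{\rm poly}h^3$.

Suppose that $|g(\mathbf p^\theta)|<h^3$ for $\Delta+1$ values of $\theta$. Lagrange interpolation then bounds all coefficients of $T$ by $2^{\rm poly}h^3$, where the factor does not depend on $h$. This is a contradiction for a sufficiently small $h=2^{-\rm poly}$.

Thus more than half of the base points satisfy $|g|\ge h^3$ for all $g\in\mathcal G$. For small enough $\eta=2^{-\rm poly}$, we have $|g|\ge h^3/2$ throughout their $2\eta$-neighborhoods. This gives (R1) and (R3).

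For (R2), different heights differ by at least $2^{-2L}$, and different real parts differ by at least $2^{-\rm poly}h^3$. Finally, two types with the same first pole have the same $|r|$ and identical functions $\varphi$. They are then equal, by Lemma 3(a) and because two-good types have $r>0$. □

**Learning all types.** We repeatedly learn the type with the lowest pole and subtract its spending. The *residual* for a set $\mathcal D$ of learned types is $Q-\sum_{\tau\in\mathcal D}\bar I_\tau s^\tau$. It again has the form (2), so Lemma 2 applies to it. Its values can be computed from answers already received. Below, $\mathbf 1_k$ is the $k$-th unit vector, and we choose first $\sigma=2^{-\rm poly}$ and then $\epsilon=2^{-\rm poly}$ sufficiently small.

---

**Algorithm 1:** CES-PEEL$(\mathbf p)$

**Input:** a base point $\mathbf p$ from Lemma 4

**Output:** a set $\mathcal D$ of types with reduced incomes

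Set $\mathcal D\leftarrow\emptyset$. For $j=1,\dots,m$, repeat the following steps on the current residual.

1. Run FIND-POLES$(j,\mathbf p,\eta,\epsilon)$. If the list is empty, go to the next good.
2. Let $\hat\zeta$ be a listed pole with the smallest positive imaginary part.
3. For all $k\ne j$ and $l\in\{1,2\}$, run FIND-POLES$(j,\mathbf p+l\sigma\mathbf 1_k,\eta,\epsilon)$ and select the pole closest to $\hat\zeta$.
4. From the selected pairs $(\zeta,R)$, compute the jets of $\varphi=p_j\exp(\operatorname{Re}\zeta)$ and of $R$ by finite differences.
5. Compute $\tau=(\mathbf a,r)$ by Lemma 3(a). If $|S|=2$, obtain $r$ by rounding $\pi/\operatorname{Im}\hat\zeta$.
6. Compute $\bar I_\tau$ from the jet of $-rR$ by Lemma 3(b), and add $(\tau,\bar I_\tau)$ to $\mathcal D$.

Return $\mathcal D$.

---

**Lemma 5.** *If all points within distance $\eta$ of $\mathbf p$ are $\eta$-regular, then* CES-PEEL *returns exactly the visible types and their reduced incomes, in polynomial time.*

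*Proof.* We maintain the invariant that all entries of $\mathcal D$ are correct, and that $\mathcal D$ contains every visible type with $\min S<j$. Call a type *active* if it is visible, wants $j$, and is not in $\mathcal D$. Every active type has $\min S=j$.

In the residual, a learned type has reduced income zero. So only active types contribute to residues. If there are none, the list in Step 1 is empty by Lemma 2(a), and the invariant passes to the next good.

Otherwise, let $r^*$ be the largest $|r|$ among active types. The smallest positive height of a pole of an active type is $1/r^*$, and all such poles at this height are first poles. By (R2), each belongs to just one active type. By (R3) and Lemma 2(b), each is listed. Different heights differ by much more than $\epsilon$, so Step 2 selects the first pole of an active type $\tau$ with $|r|=r^*$, together with its residue $-B_\tau/r$.

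For the same reasons, the first pole of $\tau$ is listed with residue $-B_\tau/r$ at every point in Step 3. It has moved by at most $2^{\rm poly}\sigma$, while all other poles are at least $\eta$ away from it. So it is the one selected.

The jets in Step 4 therefore have error at most $2^{\rm poly}(\sigma+\epsilon/\sigma^2)\le\epsilon_0/K$. By Lemma 3, Steps 5 and 6 add the correct entry. Each such iteration learns a new type, so there are at most $n$ of them in total. □

The final algorithm runs CES-PEEL at every base point, stops any run that exceeds the time bound of Lemma 5, and returns the majority output. All query points and precisions are fixed in advance. Lemmas 4 and 5 yield our main result.

**Theorem 1.** *For every Fisher or exchange market and all $\mathbf p^\circ$ and $\delta$, the visible types and their reduced incomes can be learned exactly from one batch of local queries. The algorithm is deterministic and runs in time polynomial in $n,m,L,K$ and the bit lengths of $\mathbf p^\circ$ and $\delta$.*

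## 3 Linear Utilities

We now allow arbitrary prices and learn the rest of the market. After subtracting the output of Theorem 1, we are left with $Q^{\rm lin}+E$, where
$$E(\mathbf p)=Q^{\rm aff}(\mathbf p)+\sum_{\tau\text{ flat}}\lambda_\tau\,(\mathbf v_\tau\cdot\mathbf p)\,s^\tau(\mathbf p).$$
Let $\mathcal M_j$ consist of the constant 1 and the monomials $p_j^\theta p_k^{1-\theta}$, where $k\ne j$ and $\theta\in[0,1]$ is a rational with denominator at most $K$.

**Lemma 6.** *Each $E_j$ is a linear combination of $\mathcal M_j$. Its coefficients can be learned to $\beta$ bits in time polynomial in $n,m,L,K,\beta$.*

*Proof.* Affine functions lie in the span of $\mathcal M_j$. For $r=-1$, we have $(\mathbf v\cdot\mathbf p)s_j=v_jp_j$. For a flat type with $S=\{j,k\}$ and $\kappa=1/r\le K$, put $U=(p_j/a_j)^{1/\kappa}$ and $V=(p_k/a_k)^{1/\kappa}$. Then
$$(\mathbf v\cdot\mathbf p)\,s_j=\pm V\,\frac{U^\kappa-(-V)^\kappa}{U+V},$$
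which is a homogeneous polynomial of degree $\kappa$ in $U$ and $V$. This proves the first claim.

Let $q_1,\dots,q_m$ be the first $m$ primes, ordered so that $q_j$ is the largest. For $0\le l<|\mathcal M_j|$, query $p_j=2^Lq_j^l$ and $p_k=q_k^l$ for $k\ne j$. Every linear agent wants some good other than $j$ and strictly prefers it at these prices. So we observe $E_j$.

Each monomial runs through a geometric sequence in $l$, with ratio 1 or $q_j^\theta q_k^{1-\theta}$. These ratios are distinct by unique factorization. Any two become distinct integers when raised to some common power of at most $K^2$, so they differ by at least $2^{-\rm poly}$. The resulting Vandermonde matrix has an inverse of norm $2^{\rm poly}$, and we solve the system. □

Subtracting $E$ gives $Q^{\rm lin}$ to any polynomial precision. To answer a query $\mathbf p$ to the linear agents exactly, we query $p'_k=(1+k\xi)p_k$. For a small enough $\xi>0$ of polynomial bit length, each linear agent has a unique best good at $\mathbf p'$, and this good is also best at $\mathbf p$. So $Q^{\rm lin}(\mathbf p')$ is close to a valid answer at $\mathbf p$. The coordinates of that answer are sums of incomes $I_i(\mathbf p)$, and we recover them by rounding.

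We can now apply Theorems 1 and 2 of Bei et al. (2016). Given exact queries to a linear Fisher market, or to a linear exchange market with unit supplies, they compute in polynomial time the distinct preference vectors and the total budget or endowment for each.

To obtain unit supplies, we read the total endowment of the linear agents from the linear function $\sum_jQ^{\rm lin}_j(\mathbf p)$. We then simulate one extra agent who owns the remaining supply and wants only good 1. Her endowment has polynomial bit length, and we discard her from the output.

**Theorem 2.** *Consider any Fisher or exchange market with linear, CES, and fixed-share agents. In time polynomial in $n,m,L,K,\beta$, we can learn the decomposition*
$$Q=\sum_{\tau\text{ visible}}\bar I_\tau s^\tau+Q^{\rm lin}+E .$$
*The visible types, their reduced incomes, and the linear preference vectors with their total incomes are learned exactly. The coefficients of $E$ are learned to $\beta$ bits.*

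**Remark.** In a Fisher market, $E$ is a constant rational vector, so rounding makes the whole description exact.

## 4 Lower Bounds

**The ambiguities occur.** Fixed-share agents are seen only through the sum of their affine spending functions. Next, take two Fisher buyers who want the same two goods, with types $(\mathbf a,r)$ and $(\mathbf a,-r)$ and budget $b$ each. Together they spend $b$ on each of these goods at all prices, whatever $\mathbf a$ and $r\in(0,1]$ are.

For flat types, fix the support and the exponent. By the proof of Lemma 6, the functions $(\mathbf v_\tau\cdot\mathbf p)s^\tau$ lie in a finite-dimensional space. Sufficiently many distinct types therefore satisfy a nontrivial relation $\sum_\tau c_\tau(\mathbf v_\tau\cdot\mathbf p)s^\tau=0$. It can be chosen rational if the preference entries are $|1/r|$-th powers. Summing over goods gives $\sum_\tau c_\tau\mathbf v_\tau=\mathbf 0$. If endowments are positive, we can shift them by a small common multiple of $c_\tau\mathbf v_\tau$ without changing supply or demand.

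Whole agents can be hidden in this way. With two goods and $\rho=1/2$, an agent whose endowment is proportional to $(a_2,a_1)$ spends $(e_2p_2,\,e_1p_1)$. Every exchange market made of such agents has $Q(\mathbf p)=(p_2,p_1)$.

**Precision is necessary.** Both bounds below hold however many queries are made.

**Theorem 3.** *The following hold for Fisher markets with three goods and $L\ge3$.*

*(a) For $K<2^L$, learning a single buyer from local queries can require precision $\Omega(K)$.*

*(b) For $2\le n\le L$, learning $n$ Leontief buyers can require precision $\Omega(nL)$, even with unrestricted prices.*

*Proof.* (a) Take budget 1, exponent $K$, and preference vector $(4,1,1)$ or $(4,2,1)$. On $[1,3/2]^3$, both spending vectors are within $2(3/4)^K$ of $(1,0,0)$ by (1). For $\beta\le K/3-1$, the oracle may always answer $(1,0,0)$.

(b) Let $A=2^{L-1}$. For $0\le l\le n$, consider a Leontief buyer with preference vector $(A+l,1,1)$ and budget $\binom nl$. Put the even $l$ in one market and the odd $l$ in another. Each market has at most $n$ buyers, and the two have no type in common.

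Up to sign, the difference of their spending is the $n$-th finite difference at $\alpha=A$ of
$$\frac{(p_1,\ \alpha p_2,\ \alpha p_3)}{p_1+\alpha(p_2+p_3)}.$$
Each coordinate is holomorphic and has modulus at most 1 for $\operatorname{Re}\alpha>0$. By Cauchy's estimate, its $n$-th derivative is at most $n!/A^n$ in modulus for $\alpha\ge A$. So at all prices, the two markets differ by at most $n!/A^n=2^{-\Omega(nL)}$. □

The example in (a) with linear utilities also shows that the nonlocal queries of Section 3 cannot be avoided.

## References

Balcan, M.; Daniely, A.; Mehta, R.; Urner, R.; and Vazirani, V. V. 2014. Learning economic parameters from revealed preferences. In *Proc. 10th WINE*, 338–353.

Bei, X.; Chen, W.; Garg, J.; Hoefer, M.; and Sun, X. 2016. Learning market parameters using aggregate demand queries. In *Proc. 30th AAAI*.

Chiappori, P.-A.; Ekeland, I.; Kübler, F.; and Polemarchakis, H. 2004. Testable implications of general equilibrium theory: A differentiable approach. *J. Math. Econom.* 40:105–119.

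Debreu, G. 1974. Excess demand functions. *J. Math. Econom.* 1:15–21.

Fefferman, C. 1994. Reconstructing a neural net from its output. *Rev. Mat. Iberoamericana* 10(3):507–555.

Fox, J.; Kim, K.; Ryan, S.; and Bajari, P. 2012. The random coefficients logit model is identified. *J. Econometrics* 166(2):204–212.

Goldberg, P. W.; Lock, E.; and Marmolejo-Cossío, F. 2020. Learning strong substitutes demand via queries. arXiv:2005.01496.

Grohs, P., and Trödler, M. 2026. Full rank and stable sampling of tanh networks. arXiv:2611.25867.

Hadamard, J. 1892. Essai sur l'étude des fonctions données par leur développement de Taylor. *J. Math. Pures Appl.* 8:101–186.

Kim, S., and Kim, I. 2026. Provably learning multi-head attention with queries. arXiv:2608.03294.

Moitra, A. 2015. Super-resolution, extremal functions and the condition number of Vandermonde matrices. In *Proc. 47th STOC*.

Pan, V. Y. 2002. Univariate polynomials: Nearly optimal algorithms for numerical factorization and root-finding. *J. Symbolic Comput.* 33(5):701–733.

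Prony, R. de. 1795. Essai expérimental et analytique. *J. École Polytechnique* 1:24–76.

Sandomirskiy, F., and Ushchev, P. 2024. The geometry of consumer preference aggregation. arXiv:2405.06108.

Zhang, H., and Conitzer, V. 2020. Learning the valuations of a $k$-demand agent. In *Proc. 37th ICML*, 11066–11075.

## A Proof of Lemma 1

*Proof.* Let $G=(3(2+Y)/\eta)^N$ and $\nu_t=\nu G^{6(N+1-t)}$. For a polynomial $q(u)=\sum_lq_lu^l$ of degree less than $2N$, write $\|q\|=\sum_l|q_l|$ and $\ell(q)=\sum_lq_l\mu_l$. Then
$$\Big|\ell(q)-\sum_xA_xq(x)\Big|\le\nu\|q\|.\tag{6}$$

Call a real monic polynomial $q$ of degree $t\le N$ *admissible* if $\|q\|\le G$ and $|\ell(u^sq)|\le\nu_t$ for $0\le s<N$. By (6), the polynomial $\prod_{x\in X}(u-x)$ is admissible. Using linear programming, we compute an admissible $q$ of the least degree $t$.

By (6), we have $|\sum_xA_xq(x)x^s|\le2\nu_t$ for $s<N$. The Lagrange basis polynomials of $X$ have degree less than $N$ and norm at most $G/2$. Combining these inequalities with their coefficients gives
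$$|A_xq(x)|\le G\nu_t\qquad\text{for all }x\in X.\tag{7}$$

Let $X'$ be the set of points of $X$ within $\eta/3$ of a root of $q$. For $x\notin X'$, we have $|q(x)|\ge(\eta/3)^N\ge1/G$, and hence $|A_x|\le G^2\nu_t$.

The polynomial $\tilde q=\prod_{x\in X'}(u-x)$ is real, because $X'$ is closed under conjugation. It has norm at most $G$, and for $s<N$,
$$|\ell(u^s\tilde q)|\le\nu G+N\,G^2\nu_t\,Y^N(2Y)^N\le G^6\nu_t=\nu_{t-1}.$$
If $|X'|<t$, then $\tilde q$ would be admissible, contrary to the choice of $t$. So $|X'|\ge t$.

Each root of $q$ is within $\eta/3$ of at most one point of $X$. Hence the $t$ roots are simple and correspond bijectively to $X'$. Write $\hat x$ for the root near $x$. The roots are at least $\eta/3$ apart, and $x$ is at least $2\eta/3$ from every root other than $\hat x$. By (7),
$$|A_x|\,|x-\hat x|\le G^2\nu_t\qquad\text{for }x\in X'.$$

Let $\Lambda_x$ be the polynomial of degree less than $t$ that equals 1 at $\hat x$ and 0 at the other roots, and set $\hat A_x=\ell(\Lambda_x)$. We have $\|\Lambda_x\|\le G$, so $\Lambda_x$ and its derivative are bounded by $G^3$ for $|u|\le Y+1$. By (6),
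$$|\hat A_x-A_x|\le\nu G+\sum_{w\in X'}|A_w|\,|\Lambda_x(w)-\Lambda_x(\hat w)|+\sum_{w\in X\setminus X'}|A_w|\,|\Lambda_x(w)|\le\nu G+NG^5\nu_t\le G^7\nu_t .$$

All the error bounds are therefore at most $G^{6N+13}\nu$. Finally, the roots of a rational polynomial can be approximated to any given number of bits in polynomial time (Pan 2002). Applying (6) to the Lagrange basis of $X$ gives $|A_x|\le G(\max_l|\mu_l|+\nu)$, so polynomially many bits suffice to meet all bounds with $C=2G^{6N+13}$. □
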